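\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\NMax}{\mathsf{NMax}}
\newcommand{\SETH}{\mathsf{SETH}}
\newcommand{\NSETH}{\mathsf{NSETH}}

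\title{Approximate Counting Is Harder than Perfect Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly a partition function can be approximated when a perfect sample takes only linear time to draw. Recent algorithms have brought the cost below quadratic. We give conditional lower bounds against making it near-linear. They apply on graphs of maximum degree $4$ to every nontrivial two-spin system, including the hardcore model at any fixed fugacity, however small. Under existing hypotheses about Max-SAT, deterministic and Las Vegas algorithms need $n^{1+\Omega(1)}$ time even for approximation ratio $\exp(n^{0.99})$, and bounded-error algorithms need $n^{1+\Omega(\alpha)}$ time for relative error $n^{-\alpha}$, however small $\alpha>0$ is. For weak interactions of large constant arity, the nondeterministic strong exponential time hypothesis raises the Las Vegas bound to $n^{3/2-\delta}$ at constant accuracy.

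This leaves bounded-error algorithms at constant accuracy. We show that a fast sampler is itself an obstacle to proving their hardness by the usual reductions from satisfiability. We then treat them under new hypotheses, which say that allowing an additive error in the number of solutions does not help to beat exhaustive search. Under these hypotheses, counting for two-spin systems takes superlinear time, and the exponent $2$ cannot be improved uniformly for hypergraph independent sets in the local lemma regime.
\end{abstract}

\section{Introduction}

This paper compares the costs of two basic tasks for a spin system on an $n$-vertex graph. The system gives each configuration $\sigma$ a weight $\wt(\sigma)\ge 0$. Its \emph{partition function} is $Z=\sum_\sigma \wt(\sigma)$, and its \emph{Gibbs distribution} is $\mu=\wt/Z$.
\begin{itemize}[label={}]
\item \textbf{Perfect Sampling:} Output a configuration whose law is exactly $\mu$.
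\item \textbf{Counting with Error $\eps$:} Output a number within $\eps$ of $\log Z$.
\end{itemize}
For small $\eps$, the second task approximates $Z$ to relative error about $\eps$. We also allow $\eps$ to be large.

For self-reducible problems, sampling and approximate counting are equivalent up to polynomial factors \cite{JVV86}. Their best known running times are nevertheless far apart. At high temperature on bounded-degree graphs, a single spin can be sampled perfectly in constant expected time, and a whole configuration in linear time \cite{AJ22,DT26,LWYZ26}. The classical reductions turn these samplers into counting algorithms that take about $n^2/\eps^2$ time.

Anand, Feng, Freifeld, Guo and Wang \cite{AFFGW25} asked when the exponent $2$ can be lowered. Chen, Chen, Liu and Zhang \cite{CCLZ26} showed that perfect marginal samplers lower it in many models, to $2-\delta$ for a constant $\delta>0$ that depends on the model. These results do not say where the improvements must stop. As far as we know, nothing ruled out a deterministic algorithm that runs in near-linear time at constant accuracy.

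\begin{quote}\centering
\textit{When perfect sampling takes linear time, can counting be almost as fast?}
\end{quote}

\subsection{Main Results}

Our running example is the hardcore model, where $Z=\sum_I\lambda^{|I|}$ is a sum over the independent sets of the graph. On graphs of maximum degree $4$, perfect sampling takes linear expected time for every fixed rational fugacity $\lambda<27/16$ \cite{DT26,LWYZ26}. We show that counting is slower, no matter how small $\lambda$ is.

The lower bounds are conditional, and the hypotheses are stated in Section~\ref{sec:hyp}. The \emph{Max-3-SAT hypothesis} says that Max-3-SAT on $m$ variables requires $2^{(1-o(1))m}$ time \cite{LVW18}. Its \emph{nondeterministic} form says the same about certifying an upper bound on the optimum \cite{CKMS24}. We call a counting algorithm \emph{zero-error} if its output always has the promised accuracy. This includes deterministic algorithms, and it is the counting analogue of the Las Vegas guarantee of a perfect sampler.

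\begin{theorem}[Informal version of Theorem~\ref{thm:two-spin}]\label{thm:intro}
Fix a rational $\lambda>0$, and consider the hardcore model on graphs of maximum degree $4$. There is $c>0$ such that the following hold for every $\alpha\in(0,1]$.
\begin{enumerate}[nosep]
\item Under the nondeterministic Max-3-SAT hypothesis, no zero-error algorithm counts with error $n^{1-\alpha}$ in time $O(n^{1+c\alpha})$.
\item Under the Max-3-SAT hypothesis, no bounded-error algorithm counts with error $n^{-\alpha}$ in time $O(n^{1+c\alpha})$.
\end{enumerate}
The same is true for the Ising model and for every other nontrivial two-spin system.
\end{theorem}

The first item excludes a deterministic approximation scheme with running time $n^{1+o(1)}g(\eps)$, for any function $g$. The second excludes a randomized one with running time $n^{1+o(1)}+\poly(1/\eps)$.

The first item also shows that randomness gives a polynomial speedup for a natural counting problem. A constant-time perfect marginal sampler yields a bounded-error algorithm with error $O(\sqrt n)$ in linear time (Proposition~\ref{prop:linear}). A deterministic algorithm for the same task needs superlinear time.

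Theorem~\ref{thm:intro} says nothing about bounded-error algorithms at constant accuracy. Our next result explains why a different kind of hypothesis is needed there.

\begin{theorem}[Informal version of Theorem~\ref{thm:barrier}]\label{thm:intro-barrier}
Consider a model with a near-linear-time sampler. If a deterministic nonadaptive reduction derives an $(n/\eps)^{1+c}$ counting lower bound from the strong exponential time hypothesis ($\SETH$), then the nonuniform nondeterministic form of $\SETH$ is false. The same holds for the Max-3-SAT hypothesis.
\end{theorem}

We therefore introduce two families of hypotheses, $\Max(\eta)$ and $\SETH(\eta)$, for $0\le\eta\le1/2$. They say that estimating the number of solutions to within an additive $2^{\eta m}/3$ still requires essentially $2^m$ time. The case $\eta=0$ follows from the standard hypotheses. The cases $\eta>0$ are new assumptions, although they are true for black-box algorithms.

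If $\Max(\eta)$ holds for any $\eta>0$, then bounded-error counting at constant accuracy takes $n^{1+\Omega(1)}$ time for all the systems in Theorem~\ref{thm:intro}. Under $\Max(1/2)$ the lower bound extends to every error $n^{1/2-\alpha}$. In that case $\sqrt n$ is essentially the best error achievable in linear time.

For interactions of larger arity we obtain explicit exponents. A \emph{weak $k$-local model} is a Boolean graphical model in which factors have arity at most $k$, variables lie in at most $k$ factors, and every factor takes values within $k^{-4}$ of $1$. We write $\NSETH$ for the nondeterministic form of $\SETH$ \cite{CGIMPS16}.

\begin{theorem}\label{thm:weak}
Assume $\NSETH$. For every $\delta>0$ and all sufficiently large $k$, no zero-error algorithm counts with error $1$ in weak $k$-local models in time $O(n^{3/2-\delta})$.
\end{theorem}

\begin{theorem}\label{thm:hyper}
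Let $\eta\in[0,1/2]$ and $\alpha\ge0$ satisfy $\eta+\alpha>0$, and assume $\SETH(\eta)$. For every $\delta>0$ and all sufficiently large $k$, no bounded-error algorithm counts independent sets in $k$-uniform hypergraphs of maximum degree at most $2^{k/10}$, with error $\eps=n^{-\alpha}$, in time $O\big((n/\eps)^{1/(1-\eta)-\delta}\big)$.
\end{theorem}

These hypergraphs lie well inside the regime $2^{k/2}\ge\sqrt{8e}\,k^2\Delta$ in which \cite{CCLZ26} count in subquadratic time. Under $\SETH(1/2)$, the saving in their exponent must tend to zero as $k$ grows, and so must that of any other algorithm. Under $\SETH$ alone, the exponent of $n/\eps$ in Theorem~\ref{thm:hyper} is $1$, which meets the limit in Theorem~\ref{thm:intro-barrier}.

\begin{remark}
The constant $c$ in Theorem~\ref{thm:intro} is small, and we do not determine the true exponent for two-spin systems. Some dependence on $\lambda$ is unavoidable, since the exponent of Weitz's algorithm tends to $1$ as $\lambda\to0$ \cite{Wei06,AFFGW25}.
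\end{remark}

\subsection{Technical Overview}

Take a formula on $m$ variables and fix all but $\ell$ of them in every possible way. This gives a batch of $2^{m-\ell}$ small counting problems. We encode each one in a spin system with far fewer than $2^\ell$ vertices. Since $\log Z$ is additive over components, a few counting queries estimate the sum of all the answers. A near-linear counting algorithm would then beat exhaustive search. Two difficulties stand in the way.

\subsubsection{Creating a Gap with Certificates}

At high temperature, one solution of a small problem changes $\log Z$ by only $2^{-\Theta(\ell)}$. This is invisible at constant accuracy. Taking enough copies to make it visible costs more than the encoding saves.

We change the question being asked. Following the Merlin--Arthur protocol of Williams \cite{Wil16}, we enlarge the batch slightly so that its answers $N_i$ determine a word of an error-correcting code. A prover claims values $Q_i$ for the answers. If the prover lies about the formula, then at least $2^{m-\ell}$ claims must be wrong. The quantity
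\[
\sum_i (N_i-Q_i)^2
\]
is therefore either zero or very large, and a crude estimate of $\log Z$ distinguishes the two cases. The counting algorithm plays the role of Arthur's random spot check. If it never errs, the whole protocol is a nondeterministic proof.

\subsubsection{Hiding a Counting Problem at High Temperature}

The second difficulty is to encode an arbitrary constraint problem using one fixed, possibly very weak, pairwise interaction. We represent each value of each variable by a tree, called a hub. Each allowed pair of values becomes a path of length $\Theta(\ell)$ between two hubs. Such a path transmits a small correlation $z$, and $\log Z$ is a power series in $z$ whose coefficients are sums of cumulants.

One coefficient counts the solutions together with ``inconsistent'' solutions, in which a variable uses different values in different constraints. M\"obius inversion removes the latter. The higher powers of $z$ are also dangerous, because they accumulate over the whole batch. We cancel them by extrapolating from a constant number of path lengths.

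\subsection{Prior Work}

\paragraph{On Subquadratic Counting}
This line of work began with \cite{AFFGW25,CCLZ26}. Davies and Tan \cite{DT26} and Liu, Wang, Yin and Zhou \cite{LWYZ26} then constructed constant-time perfect marginal samplers for the hardcore model throughout the uniqueness regime. With the reduction of \cite{CCLZ26}, these give subquadratic counting in that entire regime.

\paragraph{On Lower Bounds}
Beyond the uniqueness threshold, counting and sampling are both intractable \cite{Sly10,SS12}. Below it, the lower bounds we know are of two kinds. Kolmogorov \cite{Kol18} bounds the number of calls made by algorithms that see only the energies of samples. Exponential lower bounds for exact counting, such as those of \cite{DHMTW14}, can force a polynomial dependence on $1/\eps$, but they are compatible with time $n+\poly(1/\eps)$. In numerical linear algebra, Musco et al.\ \cite{MNSUW18} reduce triangle detection to high-accuracy estimation of spectral sums. To our knowledge, ours are the first superlinear time lower bounds at constant accuracy for spin systems with linear-time samplers.

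\paragraph{On Techniques}
Proposition~\ref{prop:refute} is a multivariate variant of the protocol of Williams \cite{Wil16}, who also observed that derandomizing it would refute $\NSETH$. Chen and Tell \cite{CT21} used that protocol to show that derandomization in general must have a polynomial overhead. Our contribution is to carry out the verifier's test with a high-temperature partition function. Interpolating over path lengths is a standard tool in exact counting \cite{DG00}. Our inversion step follows the approach of \cite{CDM17} and uses the fractures of \cite{RSW21}. The block encoding in Section~\ref{sec:hyper} is adapted from \cite{CDLMNOPSW16}, and Section~\ref{sec:barrier} uses the hashing method of \cite{Sto83,GS86}.

\section{Preliminaries}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The coefficient of a monomial $M$ in a power series $F$ is $[M]F$. Logarithms are natural unless a base is shown. Algorithms run on a word RAM. Asymptotic statements concern large inputs, with all other parameters fixed.

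\subsection{Models}

\paragraph{Two-Spin Systems}
Fix rationals $0\le\beta\le\gamma$ and $\lambda>0$, with $\gamma>0$. On a graph $G=(V,E)$, a configuration $\sigma\in\{0,1\}^V$ has weight
\[
\wt(\sigma)=\prod_{uv\in E}A(\sigma_u,\sigma_v)\prod_{v\in V}\lambda^{\sigma_v},
\qquad A=\begin{pmatrix}\gamma&1\\1&\beta\end{pmatrix}.
\]
The system is \emph{nontrivial} if $\beta\gamma\ne1$; otherwise its spins are independent. The hardcore model has $(\beta,\gamma)=(0,1)$, and the Ising model has $\beta=\gamma$.

\paragraph{Weak $k$-Local Models}
Here $\sigma\in\{0,1\}^n$ and $\wt(\sigma)$ is a product of factors. Each factor depends on at most $k$ variables, and each variable occurs in at most $k$ factors. A factor is given by a table of $O(\log n)$-bit numbers in $[1-k^{-4},1+k^{-4}]$. All conditional marginals are $1/2\pm O(k^{-3})$, and a variable has at most $k^2$ neighbors. So for large $k$ the recursive sampler of \cite{AJ22} is subcritical and takes constant expected time per spin.

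\paragraph{Hypergraph Independent Sets}
A set of vertices is independent if it contains no hyperedge, and $Z$ is the number of such sets. The \emph{density} of an $n$-vertex hypergraph is $Z/2^n$.

\subsection{Computational tasks}

An algorithm \emph{counts with error $\eps$} if it outputs a number within $\eps$ of $\log Z$. It is \emph{bounded-error} if it succeeds with probability at least $3/4$; this probability can be amplified by taking medians. It is \emph{zero-error} if it succeeds on every run, and then its running time is measured in expectation. A nondeterministic algorithm can simulate a zero-error one by guessing a run that is no longer than the bound on the expected time.

\begin{proposition}\label{prop:linear}
Suppose that a two-spin system on bounded-degree graphs has a perfect marginal sampler with $O(1)$ expected time under every feasible pinning. Then a bounded-error algorithm counts with error $O(\sqrt n)$ in time $O(n)$.
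\end{proposition}

The proof is in Appendix~\ref{sec:missing}.

\subsection{Hardness hypotheses}\label{sec:hyp}

A $w$-CNF formula $\Phi$ has $m$ variables and $s$ distinct nonempty clauses, each with at most $w$ literals. Thus $s\le\poly(m)$ for fixed $w$. Let $\#(\Phi,t)$ be the number of assignments that satisfy at least $t$ clauses. A nondeterministic algorithm \emph{refutes Max-$w$-SAT} if it has an accepting run on $(\Phi,t)$ exactly when $\#(\Phi,t)=0$. Refuting $w$-SAT is the special case $t=s$.

\begin{definition}
Let $\eta\in[0,1/2]$. We consider the following statements.
\begin{description}[nosep,leftmargin=2em]
\item[$\Max(\eta)$:] There is $w$ such that, for every $\delta>0$, no bounded-error algorithm estimates $\#(\Phi,t)$ for $w$-CNF formulas within $2^{\eta m}/3$ in time $O(2^{(1-\delta)m})$.
\item[$\SETH(\eta)$:] For every $\delta>0$ there is $w$ such that no bounded-error algorithm estimates $\#(\Phi,s)$ for $w$-CNF formulas within $2^{\eta m}/3$ in time $O(2^{(1-\delta)m})$.
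\item[$\NMax$:] There is $w$ such that, for every $\delta>0$, Max-$w$-SAT cannot be refuted in time $O(2^{(1-\delta)m})$.
\item[$\NSETH$:] For every $\delta>0$ there is $w$ such that $w$-SAT cannot be refuted in time $O(2^{(1-\delta)m})$.
\end{description}
\end{definition}

The usual randomized forms of the Max-3-SAT hypothesis \cite{LVW18} and of $\SETH$ \cite{IP01} imply $\Max(0)$ and $\SETH(0)$, respectively. The hypothesis $\NSETH$ is from \cite{CGIMPS16}, and the case $w=3$ of $\NMax$ is studied in \cite{CKMS24}.

For $\eta>0$, our evidence is that the corresponding black-box statement is a theorem. Estimating the number of ones among $N$ bits to within $\sqrt N/3$ takes $\Omega(N)$ queries. It even takes $\Omega(N)$ communication when the string is the XOR of two players' inputs \cite{CR12}. For $\eta>1/2$, random sampling would beat exhaustive search.

\begin{lemma}[Sparsification \cite{IPZ01,DHMTW14}]\label{lem:sparse}
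For every $w$ and $\kappa>0$ there is $f_0$ with the following property. In time $2^{\kappa m}\poly(m)$, a $w$-CNF formula can be turned into at most $2^{\kappa m}$ $w$-CNF formulas on the same variables whose solution sets partition its solution set. In each of them, every variable occurs in at most $f_0$ clauses.
\end{lemma}

\subsection{Cumulants and extrapolation}

For bounded random variables, the \emph{joint cumulant} is
\[
\cum(X_1,\dots,X_K)=[z_1\cdots z_K]\,\log\E\exp\Big(\sum_i z_iX_i\Big).
\]
It is multilinear, and it depends only on the moments $\E\prod_{i\in I}X_i$ for $I\subseteq[K]$. It vanishes if the variables split into two nonempty independent groups. For $K\ge2$ it is unchanged by adding constants to the variables. The third and fourth cumulants of a Bernoulli variable with mean $q$ are $v(1-2q)$ and $v(1-6v)$, where $v=q(1-q)$.

\begin{lemma}[\cite{LS59}]\label{lem:LS}
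Let $(U_a)_{a\in S}$ be bounded random variables, let $\{B_1,\dots,B_K\}$ be a partition of the finite set $S$, and let $X_e=\prod_{a\in B_e}U_a$. Then
\[
\cum(X_1,\dots,X_K)=\sum_{\pi}\ \prod_{B\in\pi}\cum(U_a:a\in B),
\]
where $\pi$ ranges over the partitions of $S$ whose join with $\{B_1,\dots,B_K\}$ has a single block.
\end{lemma}

\begin{lemma}\label{lem:extra}
Fix integers $0\le K\le J$ and distinct $x_0,\dots,x_J\in[0,1]$. There are reals $\omega_0,\dots,\omega_J$ such that, whenever $r\ge2$ and $F$ is analytic with $|F|\le1$ on the closed disc of radius $r$,
\[
\sum_{i=0}^J\omega_iF(x_i)=[x^K]F+O(r^{-J-1}).
\]
The implied constant does not depend on $F$ or $r$.
\end{lemma}

The proof of Lemma~\ref{lem:extra} is in Appendix~\ref{sec:missing}.

\section{From formulas to batches of small counting problems}\label{sec:batch}

This section reduces questions about a formula to the following intermediate problem. Throughout, $\ell\le m$ and $\ell=\Omega(m)$.

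\begin{definition}
A \emph{local sum} of width $w$ is a function $f:\{0,1\}^\ell\to\F_p$, for a prime $p\le\poly(\ell)$, given as a sum of $\poly(\ell)$ terms that each depend on at most $w$ variables. Its \emph{frequency} is the largest number of terms in which one variable occurs. Let
\[
N(f)=|\{y:f(y)=0\}|,\qquad \rho(f)=2^{-\ell}N(f).
\]
A \emph{batch} of size $R$ is a list $f_1,\dots,f_R$ of local sums on $\ell$ variables, possibly with different primes. Its two \emph{moments} are $\sum_i\rho(f_i)^j$ for $j=1,2$.
\end{definition}

Split the variables of $\Phi$ as $(x,y)\in\{0,1\}^{m-\ell}\times\{0,1\}^\ell$. Write the indicator of the $i$-th clause as a multilinear integer polynomial $C_i(x,y)$ in the variables of that clause.

\begin{lemma}\label{lem:split}
For $1\le t\le s$, one can construct in time $2^{m-\ell}\poly(m)$ a batch of width $w$ whose first moment is $2^{-\ell}\#(\Phi,t)$. Its size is between $2^{m-\ell}$ and $s2^{m-\ell}$.
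\end{lemma}

\begin{proof}
Take a prime $p\in(s,2s]$. For each $x$ and each $u\in\{t,\dots,s\}$, include the local sum $y\mapsto\sum_iC_i(x,y)-u$.
\end{proof}

To detect a single solution with Lemma~\ref{lem:split}, the moment must be known to within $2^{-\ell}$. With nondeterminism, a far larger error can be tolerated.

\begin{proposition}\label{prop:refute}
Fix $w$ and $\kappa\in(0,1/2]$. Max-$w$-SAT can be refuted in time $2^{(1+\kappa)(m-\ell)}\poly(m)$ with $\ell+2$ calls to any procedure that returns a moment of a batch to within $2^{m-3\ell}/11$. The batches have width $w$ and size at most $2^{(1+\kappa)(m-\ell)}\poly(m)$. If every variable of $\Phi$ occurs in at most $f_0$ clauses, then their local sums have frequency at most $f_0$.
\end{proposition}

\begin{proof}
Let $b$ be the least integer with $2^{\kappa b}\ge4swm$. Put $g=\lceil(m-\ell)/b\rceil$ and $d=sw2^b$. Then $m^2\le d\le\poly(m)$, so for large $m$ we can choose $m$ distinct primes in $(2d,4d]$.

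\emph{The code.} Fix one of these primes $p$, and let $S=\{0,\dots,2^b-1\}\subseteq\F_p$. Each binary digit of an element of $S$ is given by a univariate polynomial of degree less than $2^b$. Using $m-\ell$ of the $bg$ digits, we obtain a polynomial map $\Psi:\F_p^g\to\F_p^{m-\ell}$ of degree less than $2^b$ that maps $S^g$ onto $\{0,1\}^{m-\ell}$. Let $\chi$ be the polynomial of degree at most $s$ with $\chi(u)=\mathbf 1[u\ge t]$ for $u=0,\dots,s$. For $\xi\in\F_p^g$ define
\[
f_\xi(y)=\sum_{i=1}^sC_i(\Psi(\xi),y),\qquad
P(\xi)=\sum_{y\in\{0,1\}^\ell}\chi(f_\xi(y))=\sum_{u\in\F_p}\chi(u)\,N(f_\xi-u).
\]
Each $f_\xi-u$ is a local sum with the stated width and frequency. The polynomial $P$ has total degree at most $d$. For $\xi\in S^g$, its value is the number, modulo $p$, of those $y$ for which $(\Psi(\xi),y)$ satisfies at least $t$ clauses.

\emph{The certificate.} For every triple $(p,\xi,u)$, guess an integer $Q(p,\xi,u)\in[0,2^\ell]$ as a claimed value of $N(f_\xi-u)$. Since $4d\le2^{(1+\kappa)b}$, the number of triples is
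\[
R\le m(4d)^{g+1}\le2^{(1+\kappa)(m-\ell)}\poly(m).
\]
For each $p$, interpolate the function $\widetilde P(\xi)=\sum_u\chi(u)Q(p,\xi,u)$ by a polynomial with individual degrees less than $p$. Working one coordinate at a time, this takes $p^g\poly(m)$ steps. Reject unless $\widetilde P$ has total degree at most $d$ and vanishes on $S^g$.

Number the triples from $1$ to $R$, write $f_i$ and $Q_i$ for their local sums and claims, and put
\[
T=\sum_{i=1}^R\big(\rho(f_i)-2^{-\ell}Q_i\big)^2.
\]
If $\#(\Phi,t)=0$, then the true values pass the checks and give $T=0$.

Now suppose that $\#(\Phi,t)>0$ and that the checks pass. For some $x$, the number of good completions $y$ lies in $[1,2^\ell]$. The product of our primes exceeds $2^m$, so one of them does not divide this number.For that prime, $P$ and $\widetilde P$ are distinct polynomials of total degree at most $d<p/2$. By the Schwartz--Zippel lemma, they differ on at least $p^g/2\ge2^{bg}\ge2^{m-\ell}$ points. At each such point some claim is wrong, and a wrong claim contributes at least $4^{-\ell}$ to $T$. Hence $T\ge2^{m-3\ell}$.

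\emph{The test.} Write $Q_i=\sum_{a=0}^\ell2^aQ_{i,a}$ in binary. Then
\[
T=\sum_i\rho(f_i)^2-2\sum_{a=0}^\ell2^{a-\ell}\sum_{i:Q_{i,a}=1}\rho(f_i)+4^{-\ell}\sum_iQ_i^2.
\]
Thus $\ell+2$ calls determine $T$ to within $\frac5{11}2^{m-3\ell}$. Accept if the estimate is below $\frac12 2^{m-3\ell}$.
\end{proof}

\section{Lower bounds for two-spin systems}\label{sec:two}

We now state Theorem~\ref{thm:intro} in its general form.

\begin{theorem}\label{thm:two-spin}
Fix a nontrivial two-spin system, and consider graphs of maximum degree $4$.
\begin{enumerate}
\item Assume $\NMax$. There is $c>0$ such that, for every $\alpha\in(0,1]$, no zero-error algorithm counts with error $n^{1-\alpha}$ in time $O(n^{1+c\alpha})$.
\item Assume $\Max(\eta)$, where $\eta\in[0,1/2]$. There is $c>0$ such that, for every $\alpha\in(0,1]$, no bounded-error algorithm counts with error $n^{\eta-\alpha}$ in time $O(n^{1+c\alpha})$.
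\end{enumerate}
\end{theorem}

The proof rests on the next proposition, which encodes a sum of $2^\ell$ terms with only about $2^{\ell/2}$ vertices. It is essential that its constant $C$ does not depend on $a$, since this lets the batch be much larger than the loss in precision.

\begin{proposition}\label{prop:encode}
Fix $w$ and a nontrivial two-spin system. There is $C\ge1$ such that the following holds for every constant $a\ge1$. Given $j\in\{1,2\}$ and a batch of width $w$ and size $R\le2^{a\ell}$, one can construct $O(1)$ graphs of maximum degree $4$ in time $R2^{\ell/2}\poly(\ell)$. Each graph has between $R$ and $R2^{\ell/2}\poly(\ell)$ vertices. From estimates of their log-partition functions with error $\eps$, one can compute the $j$-th moment of the batch to within
\[
O(2^{C\ell}\eps)+2^{-a\ell}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:two-spin}]
Take $w$ from the relevant hypothesis and $C$ from Proposition~\ref{prop:encode}. Set
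\[
c=\frac1{4(C+4)},\qquad \zeta=\frac{\alpha}{C+4},\qquad \ell=\lfloor\zeta m\rfloor,\qquad a=\frac2\zeta.
\]
Suppose that an algorithm of the stated kind runs in time $O(n^{1+c\alpha})=O(n^{1+\zeta/4})$. All batches below have size at most $2^m\le2^{a\ell}$.

For the first item, apply Proposition~\ref{prop:refute} with $\kappa=\zeta/4$, and answer its calls by Proposition~\ref{prop:encode}. The graphs have
\[
n\le2^{(1+\kappa)(m-\ell)+\ell/2}\poly(m)\le2^{(1-\zeta/4)m}\poly(m)\le2^m
\]
vertices. The moments are therefore obtained to within $O(2^{C\ell+(1-\alpha)m})=O(2^{m-4\ell})$, which is accurate enough. This refutes Max-$w$-SAT in time $2^{(1-\zeta^2/16)m}\poly(m)$, contradicting $\NMax$.

For the second item, use the batch from Lemma~\ref{lem:split}. Now $2^{m-\ell}\le n\le2^{m-\ell/2}\poly(m)\le2^m$, so that $n^{\eta-\alpha}\le2^{(\eta-\alpha)m+\ell}$. After amplifying the $O(1)$ calls, we obtain $\#(\Phi,t)$ with bounded error probability to within
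\[
O\big(2^{(C+2)\ell+(\eta-\alpha)m}\big)+2^{(1-a)\ell}=o(2^{\eta m}).
\]
The time is $2^{(1-\zeta/2)(1+\zeta/4)m}\poly(m)$, contradicting $\Max(\eta)$.
\end{proof}

The remainder of the section proves Proposition~\ref{prop:encode}. From here on, $D=2^{\lceil\ell/4\rceil}$.

\subsection{Constraint problems on a fixed pattern}

A \emph{constraint problem} $\cP$ on a loopless multigraph $H$ has one variable with domain $[D]$ for each vertex. Each edge $e$, with its endpoints in a fixed order, carries a relation $R_e\subseteq[D]^2$. We write $\sol(\cP)$ for the number of assignments that satisfy all the relations.

\begin{lemma}\label{lem:csp}
Let $d\in\{3,4\}$ and $j\in\{1,2\}$. There is a connected $d$-regular loopless multigraph $H$, depending only on $w,d,j$, such that every local sum $f$ of width $w$ can be turned into a constraint problem $\cP$ on $H$ with $\sol(\cP)=N(f)^j$. This takes $D^2\poly(\ell)$ time.
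\end{lemma}

\begin{proof}
Split the $\ell$ variables into $8w$ blocks of size at most $\lceil\ell/(8w)\rceil$. Let $I_1,\dots,I_r$ be all the unions of $w$ blocks. Each term of $f$ depends only on the variables of some $I_i$, so we can write $f(y)=\sum_{i=1}^rF_i(y_{I_i})$.

Introduce $r$ new variables. The $i$-th consists of an assignment $y^i$ to $I_i$ and a partial sum $u_i\in\F_p$. It has at most $p2^{\ell/8+w}\le D$ values. We identify these with elements of $[D]$ and forbid the unused elements.

Require the assignments $y^i$ to agree pairwise. Require also that $u_i=u_{i-1}+F_i(y^i)$ for all $i$, where $u_0=0$, and that $u_r=0$. All of these conditions can be placed on the edges of the complete graph $K_r$, and there are exactly $N(f)$ solutions. For $j=2$, take two copies and join them by trivial constraints to form $K_{2r}$.

Finally, replace each variable by a cycle of copies joined by equality constraints, with one copy for each incident edge. The pattern is now connected and $3$-regular. For $d=4$, also double every edge that came from the complete graph.
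\end{proof}

\subsection{Hubs and links}

Let $W=\mathrm{diag}(1,\lambda)$. The symmetric matrix $B=W^{1/2}AW^{1/2}$ has positive trace, positive off-diagonal entries and nonzero determinant. Its eigenvalues can therefore be written as $\Lambda>0$ and $\theta\Lambda$, with $0<|\theta|<1$.

Let $e_1,e_2$ be corresponding orthonormal eigenvectors, with $e_1$ positive. Define functions on $\{0,1\}$ by $\psi=W^{-1/2}e_1$ and $\varphi=e_2/e_1$. The two values of $\varphi$ have opposite signs.

A \emph{link} of length $L$ is a path with $L$ edges. If its endpoints have spins $x$ and $x'$, then summing over the spins of its internal vertices gives
\begin{equation}\label{eq:link}
\big(W^{-1/2}B^LW^{-1/2}\big)(x,x')=\Lambda^L\,\psi(x)\psi(x')\big(1+\theta^L\varphi(x)\varphi(x')\big).
\end{equation}

A \emph{hub} is a tree consisting of a center $o$ and four \emph{arms}. Each arm is a complete binary tree with $D$ leaves, whose root is adjacent to $o$. The leaves are called \emph{ports}, and the ports of an arm are indexed by $[D]$.

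Every port will be the endpoint of exactly one link. In view of \eqref{eq:link}, we let $\nu$ be the Gibbs distribution on a hub with an extra factor $\psi(\sigma_u)$ at each port $u$. Its partition function is denoted by $Z_{\mathrm{hub}}$.

For $1\le i\le4$, choose ports $u_1,\dots,u_i$ in distinct arms and put
\[
c_i=\cum_\nu\big(\varphi(\sigma_{u_1}),\dots,\varphi(\sigma_{u_i})\big).
\]
By symmetry, $c_i$ does not depend on the choice.

\begin{lemma}\label{lem:hub}
There is $d\in\{3,4\}$ with $|c_d|\ge2^{-O(\ell)}$. The implied constant depends only on the two-spin system.
\end{lemma}

\begin{proof}
For a vertex of an arm, let $r$ be the ratio of the weights of spin $1$ and spin $0$ in the subtree below it, including the port factors. At a port, $r=\lambda\psi(1)/\psi(0)$. One step up the arm applies the map
\[
r\longmapsto\lambda\Big(\frac{\beta r+1}{r+\gamma}\Big)^2.
\]
Since $\gamma>0$, this map is bounded above on $[0,\infty)$, and it is bounded away from zero on bounded intervals. All the ratios therefore lie in a compact subset of $(0,\infty)$ that is independent of $\ell$. It follows that $q=\nu(\sigma_o=1)$ is bounded away from $0$ and $1$.

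The spins on the path from $o$ to a port form a two-state Markov chain. Changing a parent's spin from $0$ to $1$ changes the probability that a child with ratio $r$ has spin $1$ by
\[
\frac{\beta r}{\beta r+1}-\frac r{r+\gamma}=\frac{(\beta\gamma-1)r}{(\beta r+1)(r+\gamma)}.
\]
The absolute value of this quantity is bounded away from zero. These changes multiply along the path, which has $O(\ell)$ edges. So $\E[\varphi(\sigma_u)\mid\sigma_o]=\tau_0+\tau\sigma_o$ for every port $u$, where $|\tau|\ge2^{-O(\ell)}$.

The arms are independent given $\sigma_o$. Hence the moments that determine $c_i$ do not change if each $\varphi(\sigma_u)$ is replaced by $\tau_0+\tau\sigma_o$. With $v=q(1-q)$, this gives
\[
c_3=\tau^3v(1-2q),\qquad c_4=\tau^4v(1-6v).
\]
If $|1-2q|\ge1/3$, take $d=3$. Otherwise $v>2/9$, so $|1-6v|>1/3$, and we take $d=4$.
\end{proof}

The quantities above can be computed to any precision $2^{-O(\ell)}$ in $\poly(\ell)$ time. In particular, we can find a suitable $d$, which we now fix.

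\paragraph{The graph of a constraint problem.}
Let $\cP$ be a constraint problem on a multigraph with $K=O(1)$ edges and all degrees between $1$ and $4$. Let $F$ be a set of its edges, and let $L,L_\infty\ge2$. The graph $G(\cP,F,L)$ is built as follows.
\begin{itemize}[nosep]
\item There is a hub $(i,v)$ for each variable $i$ and each value $v\in[D]$. Every edge incident to $i$ is assigned its own arm of this hub.
\item For each edge $e=ii'$ and each pair $(v,v')\in[D]^2$, a link joins port $v'$ in arm $e$ of hub $(i,v)$ to port $v$ in arm $e$ of hub $(i',v')$. This link is \emph{active} if $e\in F$ and $(v,v')\in R_e$, and \emph{idle} otherwise.
\item The ports in each unassigned arm are joined in pairs by idle links.
\end{itemize}
Active links have length $L$, and idle links have length $L_\infty$. The graph is simple, has maximum degree $4$, and has $O(D^2(L+L_\infty))$ vertices.

Give the hubs independent configurations with law $\nu$. Let $X_{e,v,v'}$ be the product of the values of $\varphi$ at the two ports joined by the link $(e,v,v')$. Define the polynomial
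\[
Y_{\cP,F}(z)=\E\prod_{e\in F}\ \prod_{(v,v')\in R_e}\big(1+zX_{e,v,v'}\big).
\]
Put $z_{\max}=(4KD^2\max\varphi^2)^{-1}$. For complex $|z|\le z_{\max}$ we have $|Y_{\cP,F}(z)-1|\le e^{1/4}-1$. So $\log Y_{\cP,F}$ is analytic, with modulus at most $1$, on this disc.

Now apply \eqref{eq:link} to every link. In each configuration of the hubs, the last factor of \eqref{eq:link} for an idle link is $1+O(|\theta|^{L_\infty})$. There are $O(D^2)$ idle links. Thus, if $|\theta|^L$ and $|\theta|^{L_\infty}$ are at most $z_{\max}$, then
\begin{equation}\label{eq:graph}
\log Z\big(G(\cP,F,L)\big)=\log Y_{\cP,F}(\theta^L)+n_{\mathrm{hub}}\log Z_{\mathrm{hub}}+L_{\mathrm{tot}}\log\Lambda+O\big(D^2|\theta|^{L_\infty}\big).
\end{equation}
Here $n_{\mathrm{hub}}$ is the number of hubs and $L_{\mathrm{tot}}$ is the total length of the links. The two middle terms are known explicitly.

\subsection{Isolating the solutions}

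Let $H$ be the pattern of Lemma~\ref{lem:csp}, and identify its edge set with $[K]$. A \emph{fracture} $\pi$ of $H$ is a partition of its $2K$ half-edges in which every block consists of half-edges at a single vertex.

The fracture defines a multigraph $H_\pi$ whose vertices are the blocks and whose edges are those of $H$. A constraint problem $\cP$ on $H$ gives a problem $\cP_\pi$ on $H_\pi$ with the same relations. Order the fractures by refinement. The greatest one, $\hat1$, splits no vertex, so $\cP_{\hat1}=\cP$. Let $\mathrm{mob}(\cdot,\cdot)$ be the M\"obius function of this order.

\begin{lemma}\label{lem:isolate}
For every constraint problem $\cP$ on $H$,
\[
c_d^{|V(H)|}\,\sol(\cP)=\sum_\pi\mathrm{mob}(\pi,\hat1)\sum_{F\subseteq[K]}(-1)^{K-|F|}\,[z^K]\log Y_{\cP_\pi,F}(z).
\]
\end{lemma}

\begin{proof}
Write $U(\cP_\pi)$ for the inner sum. We first compute $U(\cP)$.

Consider the multivariate polynomial
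\[
Y(z_1,\dots,z_K)=\E\prod_{e\in[K]}\prod_{(v,v')\in R_e}(1+z_eX_{e,v,v'}).
\]
Setting $z_e=z$ for $e\in F$ and $z_e=0$ otherwise gives $Y_{\cP,F}$. The alternating sum over $F$ retains exactly those monomials of $\log Y$ that involve all $K$ variables. In degree $K$, the only such monomial is $z_1\cdots z_K$.

Let $S_e=\sum_{(v,v')\in R_e}X_{e,v,v'}$. Modulo the squares $z_e^2$, the polynomial $Y$ agrees with $\E\exp(\sum_ez_eS_e)$. Therefore
\[
U(\cP)=[z_1\cdots z_K]\log Y=\cum(S_1,\dots,S_K).
\]

Expand this cumulant by multilinearity. Each term chooses a pair from every relation $R_e$. Equivalently, it assigns a value to each half-edge so that all relations hold. Such an assignment determines one port for each half-edge.

Apply Lemma~\ref{lem:LS} to the $2K$ values of $\varphi$ at these ports. Since different hubs are independent, a block has zero cumulant unless all its ports lie in one hub. That happens exactly when its half-edges are at the same vertex and have the same value. The ports of such a block $B$ lie in distinct arms, so its cumulant is $c_{|B|}$.

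Thus only fractures $\pi$ contribute, and the join condition of Lemma~\ref{lem:LS} says that $H_\pi$ is connected. The assignments that are constant on the blocks of $\pi$ are the solutions of $\cP_\pi$. We conclude that
\[
U(\cP)=\sum_\pi c(\pi)\,\sol(\cP_\pi),\qquad
c(\pi)=\mathbf 1[H_\pi\text{ is connected}]\prod_{B\in\pi}c_{|B|}.
\]

This computation did not use the regularity or connectivity of $H$, so it also applies to each $\cP_\pi$. The fractures of $H_\pi$ are the refinements of $\pi$, and hence
\[
U(\cP_\pi)=\sum_{\pi'\le\pi}c(\pi')\,\sol(\cP_{\pi'}).
\]
M\"obius inversion now proves the lemma, because $c(\hat1)=c_d^{|V(H)|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}]
Turn the batch into constraint problems $\cP^1,\dots,\cP^R$ on $H$ by Lemma~\ref{lem:csp}. It suffices to estimate $\sum_{i}\sol(\cP^i)$ to the stated accuracy, since the moment is $2^{-j\ell}$ times this sum.

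Let $L_0$ be the least positive even integer for which $z_0=\theta^{L_0}$ is at most $2^{-\ell}z_{\max}$. Then $L_0=O(\ell)$ and $z_0\ge2^{-O(\ell)}$. By Lemma~\ref{lem:hub},
\[
|c_d|^{-|V(H)|}z_0^{-K}\le2^{C\ell}
\]
for a constant $C\ge1$ that depends only on $w$ and the two-spin system. With $C$ fixed, choose an integer $J\ge\max\{K,C+2a\}$. Then choose $L_\infty=O(\ell)$, with $L_\infty\ge L_0$, such that $D^2|\theta|^{L_\infty}\le2^{-(J+1)\ell}$.

Apply Lemma~\ref{lem:extra} to the function $x\mapsto\log Y_{\cP^i_\pi,F}(z_0x)$, with radius $2^\ell$ and nodes $\theta^{2h}$ for $0\le h\le J$. This gives
\begin{equation}\label{eq:extra}
z_0^K\,[z^K]\log Y_{\cP^i_\pi,F}(z)=\sum_{h=0}^J\omega_h\log Y_{\cP^i_\pi,F}(\theta^{L_0+2h})+O(2^{-(J+1)\ell}).
\end{equation}

For each of the $O(1)$ triples $(\pi,F,h)$, form the disjoint union of the graphs $G(\cP^i_\pi,F,L_0+2h)$ over $i\in[R]$. These unions have the required size and can be built in the required time. By \eqref{eq:graph}, an estimate with error $\eps$ for one of them determines
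\[
\sum_{i=1}^R\log Y_{\cP^i_\pi,F}(\theta^{L_0+2h})
\]
to within $\eps+O(R2^{-(J+1)\ell})$.

The coefficients in \eqref{eq:extra} and Lemma~\ref{lem:isolate} do not depend on $i$. Summing these identities over $i$ therefore determines $\sum_i\sol(\cP^i)$ to within
\[
O\Big(2^{C\ell}\big(\eps+R2^{-(J+1)\ell}\big)\Big)=O(2^{C\ell}\eps)+O(2^{-(a+1)\ell}).
\]
Carrying out the arithmetic with $O(\ell)$ bits of precision keeps the total error within the claimed bound.
\end{proof}

\section{Explicit exponents for higher-order interactions}

The encoding of Section~\ref{sec:two} loses a factor $2^{C\ell}$ in precision, with $C$ large. Interactions of large arity allow us to replace $C$ by an arbitrarily small constant. The reason is that many constraints can be weakened together, and the loss is paid only once for the whole group.

\subsection{Zero-error counting in weak local models}

\begin{lemma}\label{lem:weak}
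Fix $w,f_0,a\ge1$ and $\kappa>0$, and let $k$ be sufficiently large. Consider a batch of width $w$, frequency at most $f_0$ and size $R\le2^{a\ell}$. In time $R\,\poly(\ell)$, one can construct $O(1)$ weak $k$-local models such that counting in them with error $1$ determines a given moment of the batch to within $O(2^{\kappa\ell})$.
\end{lemma}

\begin{proof}
By orthogonality of the characters of $\F_p$,
\[
\rho(f)^j=\sum_{b\in\F_p^j}\mathrm{Re}\ \E_{y^1,\dots,y^j}\Big[p^{-j}\exp\Big(\frac{2\pi\mathrm i}p\sum_{h=1}^jb_hf(y^h)\Big)\Big].
\]
The moment is therefore a sum of $R'\le R\,\poly(\ell)$ numbers of the form $u=\mathrm{Re}\,\E_y\prod_hg_h(y)$. Here $y$ is uniform on $\{0,1\}^{2\ell}$, and there are at most $2f_0\ell+1$ factors $g_h$. Each factor has modulus at most $1$ and depends on at most $w$ variables. Each variable occurs in at most $f_0$ factors.

Fix one such number $u$. Put $L=\lfloor(k-4)/w\rfloor$ and $M=\lceil(2f_0\ell+1)/L\rceil$. Group the factors into products $G_1,\dots,G_M$ of at most $L$ factors each.

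Add variables $s_1,\dots,s_M\in\mathbb Z_4$, each encoded by two bits, with indices taken cyclically. For $x\in[0,1]$, consider the model with factors
\[
1+\vartheta_h\,\mathrm{Re}\big(\mathrm i^{\,s_h-s_{h+1}}G_h(y)\big),\qquad h\in[M],
\]
where $\vartheta_1=xk^{-4}$ and $\vartheta_h=k^{-4}$ for $h>1$. For $k\ge\max\{f_0,2\}$, this is a weak $k$-local model up to rounding of its entries.

Write each real part as the average of a number and its conjugate, and expand the product. The terms are indexed by $e\in\{0,1,-1\}^M$, and the term $e$ contains the factor $\prod_h\mathrm i^{\,s_h(e_h-e_{h-1})}$. Its average over $s_1,\dots,s_M$ vanishes unless all the $e_h$ are equal. The partition function is therefore exactly
\[
2^{2\ell+2M}(1+x\tau u),\qquad\text{where }\tau=2(2k^4)^{-M}.
\]
Since $(\log k)/L\to0$ as $k\to\infty$, for large $k$ we have $2^{-\kappa\ell}\le\tau\le2^{-\Omega(\ell)}$.

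Choose a constant $J\ge1$ with $R'\tau^J\le1$. Apply Lemma~\ref{lem:extra} to $\log(1+x\tau u)$, with $K=1$, radius $1/(2\tau)$ and nodes $x_i=i/J$. We get
\[
u=\tau^{-1}\sum_{i=0}^J\omega_i\log(1+x_i\tau u)+O(\tau^J).
\]
For each $i$, take the disjoint union of the $R'$ models with $x=x_i$. If it has $n$ variables, round its entries towards $1$ to $\lceil3\log_2n\rceil$ binary places. This changes $\log Z$ by $o(1)$. Estimates with error $1$ for these $J+1$ models give the moment to within $O(\tau^{-1}+R'\tau^J)=O(2^{\kappa\ell})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We may assume $\delta\le1/2$. Choose $\kappa\in(0,1/2]$ so small that
\[
\kappa+\frac{(1+\kappa)(2+\kappa)}3\Big(\frac32-\delta\Big)<1-\frac\delta2.
\]
By $\NSETH$, there is $w$ such that $w$-SAT cannot be refuted in time $O(2^{(1-\delta/2)m})$. Take $f_0$ from Lemma~\ref{lem:sparse}. Let $k$ be large enough for Lemma~\ref{lem:weak} with $a=10$, and suppose that the algorithm in the theorem exists for this $k$.

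Sparsify the input formula. Refute each of the at most $2^{\kappa m}$ resulting formulas by Proposition~\ref{prop:refute}, with $\ell=\lfloor(1-\kappa)m/3\rfloor$. The moments are needed to within $2^{m-3\ell}/11\ge2^{\kappa m}/11$, and Lemma~\ref{lem:weak} supplies them to within $O(2^{\kappa m/3})$.

The models have at most $2^{(1+\kappa)(2+\kappa)m/3}\poly(m)$ variables. By the choice of $\kappa$, the total time is $O(2^{(1-\delta/2)m})$, which is a contradiction.
\end{proof}

\subsection{Hypergraph independent sets}\label{sec:hyper}

\begin{lemma}\label{lem:hyper}
Fix $w$ and $\kappa>0$, and let $k$ be sufficiently large. In time $2^{3\kappa m}\poly(m)$, the number of solutions of a $w$-CNF formula can be written as a linear combination of the densities of at most $2^{3\kappa m}$ hypergraphs. Each is $k$-uniform, has $O(m)$ vertices, and has maximum degree at most $2^{k/10}$. The absolute values of the coefficients sum to at most $2^{(1+4\kappa)m}$.
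\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sparse}, and consider one of the at most $2^{\kappa m}$ resulting formulas.

\emph{Removing negations.} Split the variables into blocks of size at most $b$. Let $b'=b+O(\log b)$ be an even number with $\binom{b'}{b'/2}\ge2^b$. Replace each block by $b'$ vertices, and encode the assignments to the block by distinct subsets of size $b'/2$, called codewords. If the constant $b$ is large enough, there are at most $\kappa m$ blocks and $m'\le(1+\kappa)m$ vertices.

Within each block, make every subset of size $b'/2+1$ a hyperedge, and also every subset of size $b'/2$ that is not a codeword. For each clause, and each falsifying assignment to the blocks that it meets, make the union of the corresponding codewords a hyperedge. The solutions of the formula now correspond to the independent sets that have exactly $b'/2$ vertices in every block.

For a set $U$ of blocks, form $\cH_U$ by adding as hyperedges all subsets of size $b'/2$ of each block in $U$. By inclusion--exclusion, the number of solutions is
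\[
2^{m'}\sum_U(-1)^{|U|}\,\mathrm{density}(\cH_U).
\]
Every $\cH_U$ has hyperedges of size at most $w'$ and degrees at most $\Delta'$, for constants $w'$ and $\Delta'$ that do not depend on $k$.

\emph{Weakening the constraints.} Put $\Delta=\lfloor2^{k/10}\rfloor$, and assume $k>w'$ and $\Delta\ge\Delta'$. Partition the hyperedges of $\cH_U$ into $M\le\Delta'm'/\Delta+w'$ groups, each consisting of at most $\Delta$ hyperedges of a common size. If $k$ is large, then $(k+1)M\le\kappa m$ for large $m$.

Suppose that the common size in group $h$ is $k_h$. Create $k-k_h$ new vertices and add them to every hyperedge of the group. For $I\subseteq[M]$, let $\cH_{U,I}$ be the hypergraph that keeps only the padded groups in $I$. It is $k$-uniform and has maximum degree at most $\Delta$.

Choose a uniformly random subset of the original $m'$ vertices. Let $g_h$ indicate that it contains no unpadded hyperedge of group $h$, and let $q_h=2^{k_h-k}$. Averaging over the new vertices gives
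\[
\mathrm{density}(\cH_{U,I})=\E\prod_{h\in I}(1-q_h+q_hg_h).
\]
Since $g_h=q_h^{-1}\big[(1-q_h+q_hg_h)+(q_h-1)\big]$, we obtain
\[
\mathrm{density}(\cH_U)=\E\prod_{h=1}^Mg_h=\prod_{h=1}^Mq_h^{-1}\sum_{I\subseteq[M]}\mathrm{density}(\cH_{U,I})\prod_{h\notin I}(q_h-1).
\]
This sum has $2^M\le2^{\kappa m}$ terms, and the absolute values of its coefficients sum to at most $2^{(k+1)M}\le2^{\kappa m}$. Combining the sums over the sparse formulas, over $U$ and over $I$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
We may assume $\delta<1$. Since $\eta+\alpha>0$, we can choose $\kappa,\delta'>0$ so small that
\[
3\kappa+(1-\eta+5\kappa)\max\Big\{\frac1{1+\alpha},\ \frac1{1-\eta}-\delta\Big\}<1-\delta'.
\]
Take $w$ from $\SETH(\eta)$ for $\delta'$, and let $k$ be large enough for Lemma~\ref{lem:hyper}. Suppose that the algorithm in the theorem exists for this $k$.

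Put $\eps_0=2^{-(1-\eta+5\kappa)m}$ and $R=\lceil(2/\eps_0)^{1/(1+\alpha)}\rceil$. For each hypergraph from Lemma~\ref{lem:hyper}, run the algorithm on $R$ disjoint copies of it. Take the median of $O(m)$ runs, so that all the estimates are simultaneously accurate with probability at least $3/4$.

The union has $n$ vertices, where $R\le n\le O(Rm)$. Dividing its estimate by $R$ gives $\log Z$ for one copy to within $R^{-1-\alpha}\le\eps_0/2$. This determines the density of that copy to within $\eps_0$.

We thus obtain the number of solutions to within $2^{(1+4\kappa)m}\eps_0=2^{(\eta-\kappa)m}$. The total time is
\[
2^{3\kappa m}\Big(R+R^{(1+\alpha)(1/(1-\eta)-\delta)}\Big)\poly(m)=O(2^{(1-\delta')m}),
\]
which contradicts $\SETH(\eta)$.
\end{proof}

\section{Fast samplers limit reductions from satisfiability}\label{sec:barrier}

Call a family of spin systems \emph{quickly samplable} if it has the following three properties.
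\begin{itemize}[nosep]
\item It is closed under disjoint unions.
\item After a known rescaling, its weights are integers computable in time $n^{1+o(1)}$.
\item Its Gibbs distributions can be sampled to total variation distance $1/100$ in time $n^{1+o(1)}$.
\end{itemize}
A perfect sampler with linear expected time gives the last property when it is truncated.

A \emph{reduction of cost $T$} is a deterministic algorithm that runs in time $T$ and makes one nonadaptive round of counting queries. Its $i$-th query has $n_i$ vertices and error $\eps_i\le1$, and we require $\sum_in_i/\eps_i\le T$. It must decide its input correctly whenever all the answers have the requested accuracy.

A reduction of this kind that turns an $(n/\eps)^{1+c}$ counting algorithm into an exponential saving over exhaustive search has cost $2^{(1-\delta)m}$ for some $\delta>0$.

\begin{theorem}\label{thm:barrier}
Suppose that $w$-SAT, or Max-$w$-SAT, has a reduction of cost $T\le2^m$ to counting in a quickly samplable family. Then it can be refuted in time $T^{1+o(1)}\poly(m)$ by a nondeterministic algorithm with advice that depends only on $m$.
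\end{theorem}

\begin{proof}
Let $S\subseteq\{0,1\}^u$ be nonempty. Let $h:\{0,1\}^u\to\{0,1\}^u$ be a random affine map over $\F_2$ with a Toeplitz matrix. Such maps are pairwise independent, have $O(u)$-bit descriptions, and can be evaluated in time $u^{1+o(1)}$.

Let $\lev(S)$ be the largest number of leading zeros of $h(z)$ over $z\in S$. By the inequalities of Markov and Chebyshev, $2^{\lev(S)}$ is within a factor $2^7$ of $|S|$ with probability at least $31/32$. Moreover, a lower bound on $\lev(S)$ is certified by a single element of $S$.

Fix an $n$-vertex system in the family. Let its sampler use $r$ random bits, and let $\sigma$ be one of its outputs. Define
\[
S_1=\{(\sigma',i):1\le i\le\wt(\sigma')\},\qquad
S_2=\{\text{random strings on which the sampler outputs }\sigma\}.
\]
Membership in either set can be tested in time $n^{1+o(1)}$, and $|S_1|=Z$. The total variation bound implies that $2^{-r}|S_2|$ is within a factor $2$ of $\wt(\sigma)/Z$ with probability at least $0.97$. So with probability at least $0.9$, both
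\[
Z_1=2^{\lev(S_1)}\qquad\text{and}\qquad Z_2=2^{r-\lev(S_2)}\wt(\sigma)
\]
are within a factor $2^8$ of $Z$.

Repeat this experiment $\poly(m)$ times, and take the median of each of the two quantities. There are only $2^{\poly(m)}$ inputs on $m$ variables, and each determines at most $T$ queries. By a union bound, one string of random bits makes both medians accurate to a factor $2^8$ simultaneously for all these queries, where a query with error $\eps$ is replaced by $\lceil17/\eps\rceil$ disjoint copies of its system. This string is the advice.

To answer a query, guess and verify one element of $S_1$ and one element of $S_2$ in each repetition. Use their numbers of leading zeros in place of $\lev$, and let $Z_1'$ and $Z_2'$ be the resulting medians. Every guess satisfies $Z_1'\le2^8Z$ and $Z_2'\ge2^{-8}Z$.

Reject unless $Z_2'\le2^{16}Z_1'$. The optimal guesses pass this check, and any guesses that pass satisfy $2^{-24}Z\le Z_1'\le2^8Z$. Since $24\log2<17$, dividing $\log Z_1'$ by the number of copies answers the original query with error at most $\eps$.

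This costs $(n/\eps)^{1+o(1)}\poly(m)$ time per query. Once all queries are answered, finish the reduction, and accept if it reports a no-instance.
\end{proof}

\begin{thebibliography}{CDL{\ensuremath{^+}}16}
\small

\bibitem[AFF{\ensuremath{^+}}25]{AFFGW25}
K.~Anand, W.~Feng, G.~Freifeld, H.~Guo, and J.~Wang. Approximate counting for spin systems in sub-quadratic time. \emph{TheoretiCS}, 2025. arXiv:2306.14867.

\bibitem[AJ22]{AJ22}
K.~Anand and M.~Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.}, 51:1280--1295, 2022.

\bibitem[CCLZ26]{CCLZ26}
X.~Chen, Z.~Chen, K.~Liu, and X.~Zhang. Subquadratic counting via perfect marginal sampling. arXiv:2604.02235, 2026.

\bibitem[CDL{\ensuremath{^+}}16]{CDLMNOPSW16}
M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh, and M.~Wahlstr\"om. On problems as hard as CNF-SAT. \emph{ACM Trans. Algorithms}, 12(3), 2016.

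\bibitem[CDM17]{CDM17}
R.~Curticapean, H.~Dell, and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. In \emph{STOC}, 2017.

\bibitem[CGI{\ensuremath{^+}}16]{CGIMPS16}
M.~Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi, and S.~Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In \emph{ITCS}, 2016.

\bibitem[CKMS24]{CKMS24}
N.~Chukhin, A.~S.~Kulikov, I.~Mihajlin, and A.~Smirnova. Conditional complexity hardness: monotone circuit size, matrix rigidity, and tensor rank. arXiv preprint, 2024.

\bibitem[CR12]{CR12}
A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.}, 41(5), 2012.

\bibitem[CT21]{CT21}
L.~Chen and R.~Tell. Simple and fast derandomization from very hard functions: eliminating randomness at almost no cost. In \emph{STOC}, 2021.

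\bibitem[DG00]{DG00}
M.~Dyer and C.~Greenhill. The complexity of counting graph homomorphisms. \emph{Random Structures Algorithms}, 17, 2000.

\bibitem[DHM{\ensuremath{^+}}14]{DHMTW14}
H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman, and M.~Wahl\'en. Exponential time complexity of the permanent and the Tutte polynomial. \emph{ACM Trans. Algorithms}, 10(4), 2014.

\bibitem[DT26]{DT26}
E.~Davies and B.~Tan. Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537, 2026.

\bibitem[GS86]{GS86}
S.~Goldwasser and M.~Sipser. Private coins versus public coins in interactive proof systems. In \emph{STOC}, 1986.

\bibitem[IP01]{IP01}
R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62(2), 2001.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63(4), 2001.

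\bibitem[JVV86]{JVV86}
M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 43, 1986.

\bibitem[Kol18]{Kol18}
V.~Kolmogorov. A faster approximation algorithm for the Gibbs partition function. In \emph{COLT}, 2018. arXiv:1608.04223.

\bibitem[LS59]{LS59}
V.~P.~Leonov and A.~N.~Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 4(3), 1959.

\bibitem[LVW18]{LVW18}
A.~Lincoln, V.~Vassilevska Williams, and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. In \emph{SODA}, 2018.

\bibitem[LWYZ26]{LWYZ26}
H.~Liu, C.~Wang, Y.~Yin, and C.~Zhou. Exact local sampling from coupling independence. arXiv:2612.31093, 2026.

\bibitem[MNS{\ensuremath{^+}}18]{MNSUW18}
C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, and D.~Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In \emph{ITCS}, 2018.

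\bibitem[Sly10]{Sly10}
A.~Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.

\bibitem[SS12]{SS12}
A.~Sly and N.~Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. In \emph{FOCS}, 2012.

\bibitem[Sto83]{Sto83}
L.~Stockmeyer. The complexity of approximate counting. In \emph{STOC}, 1983.

\bibitem[Wei06]{Wei06}
D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.

\bibitem[Wil16]{Wil16}
R.~Williams. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. In \emph{CCC}, 2016.

\end{thebibliography}

\appendix
\section{Missing proofs}\label{sec:missing}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $q_i$ be the probability that vertex $i$ has spin $0$, given that vertices $1,\dots,i-1$ have spin $0$. Since $\gamma>0$ and the degrees are bounded, $q_i=\Omega(1)$. The chain rule gives $\log Z=|E|\log\gamma-\sum_i\log q_i$.

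For each $i$, sample this conditional marginal repeatedly, and let $T_i$ be the number of ones before the first zero. Put $X_i=\sum_{j=1}^{T_i}1/j$. Then
\[
\E X_i=\sum_{j\ge1}\frac{(1-q_i)^j}j=-\log q_i,\qquad \E X_i^2\le\E T_i^2=O(1).
\]
The $X_i$ are independent, so $|E|\log\gamma+\sum_iX_i$ has mean $\log Z$ and variance $O(n)$. It is computed in $O(n)$ expected time. Chebyshev's inequality bounds the error, and Markov's inequality allows us to stop after $O(n)$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
The Vandermonde matrix of the nodes is invertible. So there are $\omega_i$ with $\sum_i\omega_ix_i^j=\mathbf 1[j=K]$ for $0\le j\le J$. Cauchy's estimate gives $|[x^j]F|\le r^{-j}$. The Taylor terms of degree greater than $J$ therefore contribute at most $2r^{-J-1}\sum_i|\omega_i|$.
\end{proof}

\end{document}
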